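# Multi-layer Latent Space Networks with Unbounded Logits: Efficient Estimation at Slowly Growing Degrees and a Low-Degree Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies sparse multi-layer networks whose edge probabilities are an unknown monotone function of a rank-$R$ tensor. The tensor need not be bounded, and the embedding is arbitrary. Only $R$ and an upper bound $s$ on the edge probabilities are known. With $n$ vertices and $M$ layers, put $d=nMs$. For fixed $R$, $M=O(\log n)$ and $10\le d\le(\log n)^{c/R}$, we give a polynomial-time estimator of the edge probabilities with normalized mean squared error $O(R^7d^{-1/2}\log^5d)$. The exponent does not depend on the latent dimension. For $R\ge3$, no polynomial of degree $n^{1/5}$ improves on the order $d^{-1/2}$, even for the logistic link, whereas exhaustive search attains $d^{-1}$ up to logarithms. For every $M\le n$, the polynomial-time guarantee also holds with $d$ replaced throughout by $n\sqrt M s$. The main tool is an inequality of Forster type for monotone transforms of low-rank tensors.

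## 1 Introduction

Relations among a set of entities are often recorded in several forms at once, and a multi-layer network stores one graph for each form. Latent space models [12] explain such data through an embedding of the vertices. In the tensor-based latent space model (TLSM) of [1], an edge has probability $s/(1+e^{-\theta})$, where $s$ is a sparsity factor and the logits $\theta$ form a tensor of CP rank $R$.

The theory in [1] leaves two matters open. It requires $|\theta|\le\log\frac{\xi}{1-\xi}$, and its error bound diverges as $\xi\to1$, although $\xi$ is meant to be a technical device. It also concerns estimators with a small objective value, while its algorithm is only known to reach a stationary point. Large logits arise whenever linking patterns have sharp boundaries, as in geometric graphs. We therefore ask what can be computed when nothing is assumed about the embedding.

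We make three contributions.

First, we prove a structural inequality for monotone transforms of low-rank tensors. If a block approximation is poor, then its residual correlates with a rank-one tensor whose sign may be flipped on each block. The inequality does not depend on the number of blocks, the link or the size of the logits.

Second, we turn this inequality into an estimator with error $d^{-1/2}$, up to logarithms and a polynomial in $R$, where $d=nMs$. For fixed $R$ and $\varepsilon$ and $M=O(\log n)$, a value of $d$ of order $\varepsilon^{-2}\,\mathrm{poly}(R,\log(1/\varepsilon))$ thus suffices to reach error $\varepsilon$ in polynomial time. No initial estimate, eigengap or incoherence is needed. For larger $M\le n$, the same holds with $n\sqrt Ms$ in place of $d$.

Third, we show that low-degree polynomials cannot beat $d^{-1/2}$ in a TLSM of rank three. Exhaustive search achieves nearly $d^{-1}$, so this gap is present even for a single layer.

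These results concern the very sparse regime. The running time contains a factor $\exp(d^{O(R)})$, which is polynomial in $n$ only for constant or slowly growing $d$. The algorithm is not practical, and no experiments are reported. The lower bound covers low-degree polynomials, which is standard evidence of hardness but not a proof against all efficient algorithms. It matches our polynomial-time guarantee when $M=O(\log n)$.

Section 2 describes the model and the algorithm, Section 3 states the results, and Section 4 concludes. All proofs are in the appendices.

### 1.1 Related work

Computable estimators are available for latent space models with one layer [19, 23] or several [25, 17], for one-bit matrix completion [7], and for matrices with an unknown Lipschitz link [10]. To our knowledge, their guarantees assume bounded parameters or deteriorate with the bound. Guarantees free of such bounds are known for global empirical risk minimizers over low-rank sign patterns [22, 13], for which no efficient algorithm is provided. Spectral thresholding [5, 24] is efficient and needs no bound, but the exponent obtained from it by a covering argument is of order $1/R$.

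For block models with many layers, counting paths of length two succeeds when $n\sqrt Ms$ is large [14]. A similar idea is used for tensor completion in [4]. Low-degree evidence indicates that the factor $\sqrt M$ is necessary up to logarithms [16].

Our structural inequality descends from Forster's theorem [8]. The closest result we know is that of Alon, Moran and Yehudayoff [2, Theorem 6], which bounds the second singular value of a regular Boolean matrix from below in terms of its sign rank. We treat real-valued tensors without regularity, and our test vectors serve all blocks at once. The rescaling we use is a scatter M-estimator of the type in [20]. The algorithm builds on weak regularity [9], cut-norm approximation [3] and Haussler's packing bound [11].

The lower bound uses the cumulant method of Schramm and Wein [21]. Its hard instance is a block model below the Kesten–Stigum threshold, and low-degree hardness of such models is known for one layer [18, 6]. The equality pattern is also known to have sign rank three [2]. We combine these facts, with a short proof for any number of layers, to show that our exponent is the right one.

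### 1.2 Notations

Inner products and norms of arrays are averaged. Thus $\langle X,X'\rangle$ is the mean of the entrywise product $XX'$, $\|X\|^2=\langle X,X\rangle$, and $\|X\|_1$ is the mean absolute entry. The Euclidean length of a latent vector is $|u|$, and $\otimes$ is the outer product. A sign vector has entries $\pm1$. For a matrix $G$, put $G(x,y)=\langle G,x\otimes y\rangle$, and let $\|G\|_\square$ be its maximum over sign vectors. The letters $C,c$ denote positive absolute constants that may change from line to line.

## 2 Estimation without bounded logits

### 2.1 Latent space model with a monotone link

Let $M\le n$ and $0<s\le1$. For $i<j$ in $[n]$ and $m\in[M]$, we observe independent variables

$$
a_{ijm}=a_{jim}\sim\mathrm{Bernoulli}(sS_{ijm}),\qquad S_{ijm}=\sigma\big(F(\alpha_i,\alpha_j,\beta_m)\big).\tag{1}
$$

Here $\alpha_i,\beta_m\in\mathbb R^R$, the form $F$ is trilinear and symmetric in its first two arguments, and $\sigma:\mathbb R\to[0,1]$ is nondecreasing. All of these are arbitrary and unknown. The loss of an estimator is $\|\hat S-S\|^2$. We estimate $S$ because the embedding is not identifiable in this generality.

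TLSM is the case where $F(u,v,z)=\sum_r u_rv_rz_r$ and $\sigma$ is logistic. Model (1) also covers Tucker cores, hard thresholds, and geometric graphs whose edge probability decreases with Euclidean distance.

### 2.2 Block approximation

Fix an integer accuracy parameter $\lambda\ge10$ with $n\ge\lambda^{10R}$, and put

$$
K=\lambda^{3R},\qquad \ell=\lceil\log_2\lambda\rceil .
$$

We first remove the symmetry. Each of the $\ell$ lowest binary digits of the vertex index splits $[n]$ into sets $I_1,I_2$ of sizes $n_1,n_2\ge n/3$. The subarray on $I_1\times I_2\times[M]$ has independent entries, and we estimate it separately. A vertex pair takes its estimate from the first digit that separates it. The remaining pairs form a fraction at most $2/\lambda$ and receive the estimate zero. Therefore

$$
\text{total loss}\le 2/\lambda+\text{sum of the }\ell\text{ subarray losses}.\tag{2}
$$

Now fix one subarray and write $Y=(a_{ijm}/s)$. A *triple* $\mathcal P$ partitions each of the three modes into cells. A product of three cells is a *block*, and $\Pi_{\mathcal P}$ averages a tensor over each block. Define

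$$
\mathcal E(\mathcal P)=\|S-\Pi_{\mathcal P}S\|^2,\qquad
\Delta(\mathcal P)=\max_{w,f,g,h}\big\langle w\,(S-\Pi_{\mathcal P}S),\,f\otimes g\otimes h\big\rangle .
$$

In this maximum, $f,g,h$ have entries in $[-1,1]$, and $w$ is a $\pm1$ tensor that is constant on each block. An array is *grid-valued* if its entries lie in $\{0,1/\lambda,\dots,1\}$.

### 2.3 Split-and-merge algorithm

We use the following result of Alon and Naor [3]. There are an absolute constant $c_0>0$ and a deterministic polynomial-time algorithm that, given a matrix $G$, finds sign vectors with $G(x,y)\ge c_0\|G\|_\square$.

One round starts from a triple with at most $K$ cells per mode and has two steps.

*Step 1 (split).* Choose a grid-valued tensor $B$ and a $\pm1$ tensor $w$, both constant on blocks. Search for sign vectors that make

$$
\hat\Phi(f,g,h)=\langle w\,(Y-B),f\otimes g\otimes h\rangle
$$

large, and split every cell according to these signs. The *direct search* tries every $h\in\{\pm1\}^M$, obtains $f,g$ from the Alon–Naor algorithm, and keeps the best result. The *path search* of Appendix B avoids enumerating $h$.

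*Step 2 (merge).* Treat the three modes in turn. For the current mode, choose $K$ grid-valued matrices, called centers, that are constant on products of the current cells of the other two modes. Assign each slice of $Y$ in this mode to its nearest center, and replace the partition of the mode by this assignment.

The algorithm starts from the trivial triple and runs $\lambda$ rounds, following **every** possible choice of $B$, $w$ and centers. It collects the triples with at most $K$ cells per mode that it meets. Among grid-valued tensors that are constant on the blocks of a collected triple, it returns one closest to $Y$.

The number of sequences of choices is at most $\exp(\lambda^{CR})$, whatever the value of $n$. Merging keeps the description of each vertex to $O(R\log\lambda)$ bits. This allows all rounds to reuse the same edges without loss in the exponent.

## 3 Asymptotic theory

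### 3.1 Consistency in estimating $S$

We begin with the structural inequality, which is deterministic.

**Proposition 1.** *Let $S_{ijm}=\sigma(F(u_i,v_j,z_m))$ on a finite product set, where $F$ is trilinear on $\mathbb R^R$ and $\sigma:\mathbb R\to[0,1]$ is nondecreasing. For every triple $\mathcal P$ and every integer $\ell\ge1$,*

$$
\mathcal E(\mathcal P)\le\|S-\Pi_{\mathcal P}S\|_1\le1000(R+1)^6\ell^3\,\Delta(\mathcal P)+3\cdot2^{-\ell}.
$$

The algorithm makes progress while $\Delta(\mathcal P)$ exceeds a noise level of about $\lambda^{-1/2}$. Since Proposition 1 is linear in $\Delta(\mathcal P)$, the final error has the same order.

**Theorem 1.** *Assume (1) with $M\le n$, and let $\lambda\ge10$ be an integer with $n\ge\lambda^{10R}$. In each of the following cases there is an algorithm that, with probability at least $1-e^{-n}$, returns $\hat S$ with*

$$
\|\hat S-S\|^2\le\varepsilon_\lambda:=\frac{CR^7\log^5\lambda}{\sqrt\lambda}.
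$$

*(a) If $\lambda\le nMs$, it runs in time $2^M\exp(\lambda^{CR})\,n^C$.*

*(b) If $\lambda\le n\sqrt Ms$, it runs in time $\exp(\lambda^{CR})\,n^C$.*

For comparison, we record what is possible without a time constraint. Bounds of this kind are familiar [22, 13].

**Theorem 2.** *Under the conditions of Theorem 1(a), an exhaustive least squares estimator has loss at most $CR\lambda^{-1}\log^2\lambda$ with probability at least $1-e^{-n}$.*

### 3.2 Consistency in community detection

Let $\psi^*:[n]\to[J]$ be a community assignment whose smallest community has size $n_{\min}$. Let $\mathrm{err}(\psi^*,\hat\psi)$ be the fraction of misclassified vertices, minimized over relabelings. Vertices in the same community may have different linking patterns.

**Assumption A.** *There are $n\times M$ matrices $C_1,\dots,C_J$ at pairwise distance at least $\gamma>0$ such that $n^{-1}\sum_i\|S_{i\cdot\cdot}-C_{\psi^*_i}\|^2\le\tau^2$.*

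**Corollary 1.** *Suppose Assumption A holds, and let $\hat\psi$ be a constant-factor approximate $J$-means clustering of the slices $\hat S_{i\cdot\cdot}$. On the event of Theorem 1,*

$$
\mathrm{err}(\psi^*,\hat\psi)\le C(\tau^2+\varepsilon_\lambda)/\gamma^2,
$$

*provided the right side is less than $n_{\min}/n$.*

### 3.3 Low-degree lower bound

**Theorem 3.** *Let $s\le1/2$, $d=nMs\ge1$ and $(D+1)^4\le n/(100d)$. There is a prior on logistic models (1) of CP rank three, with logits at most $Cd\log(2d)$, such that*

$$
\mathbb E\|\hat S-S\|^2\ge c\,d^{-1/2}
$$

*whenever every entry of $\hat S$ is a polynomial of degree at most $D$ in the observed edges.*

To compare the theorems, fix $R\ge3$ and take $\lambda=\lfloor d\rfloor$. If $M=O(\log n)$ and $10\le d\le(\log n)^{c/R}$, then for large $n$ we obtain the following.

| Estimators | Worst-case loss |
|---|---|
| Exhaustive search | $O(d^{-1}\log^2d)$ |
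| Polynomial time | $O(d^{-1/2}\log^5d)$ |
| Polynomials of degree $n^{1/5}$ | $\Omega(d^{-1/2})$ |

The same three bounds hold whenever $d\ge10$ and both $d$ and $M$ are $n^{o(1)}$, with running time $\exp(n^{o(1)})$ in the middle row.

## 4 Conclusions

At constant or slowly growing degrees, multi-layer latent space networks of fixed rank can be estimated in polynomial time with no bound on the logits and no knowledge of the monotone link. For $M=O(\log n)$ and every fixed $R\ge3$, the algorithm and the low-degree lower bound share the exponent $1/2$. We do not know whether this exponent is attainable in polynomial time when $d$ is a power of $n$. Nor do we prove that Theorem 1(b) is optimal for many layers.

## References

[1] Anonymous. Structure-preserving embedding of multi-layer networks. Manuscript.

[2] N. Alon, S. Moran and A. Yehudayoff. Sign rank versus VC dimension. *COLT*, 2016. arXiv:1503.07648.

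[3] N. Alon and A. Naor. Approximating the cut-norm via Grothendieck's inequality. *SIAM J. Comput.*, 35, 2006.

[4] B. Barak and A. Moitra. Noisy tensor completion via the sum-of-squares hierarchy. *COLT*, 2016.

[5] S. Chatterjee. Matrix estimation by universal singular value thresholding. *Ann. Statist.*, 43, 2015.

[6] B. Chin, E. Mossel, Y. Sohn and A. S. Wein. Stochastic block models with many communities and the Kesten–Stigum bound. arXiv:2503.03047, 2025.

[7] M. A. Davenport, Y. Plan, E. van den Berg and M. Wootters. 1-bit matrix completion. *Inf. Inference*, 3, 2014.

[8] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. System Sci.*, 65, 2002.

[9] A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 19, 1999.

[10] R. Ganti, L. Balzano and R. Willett. Matrix completion under monotonic single index models. *NeurIPS*, 2015.

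[11] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A*, 69, 1995.

[12] P. D. Hoff, A. E. Raftery and M. S. Handcock. Latent space approaches to social network analysis. *J. Amer. Statist. Assoc.*, 97, 2002.

[13] C. Lee and M. Wang. Beyond the signs: nonparametric tensor completion via sign series. *NeurIPS*, 2021.

[14] J. Lei and K. Z. Lin. Bias-adjusted spectral clustering in multi-layer stochastic block models. *J. Amer. Statist. Assoc.*, 118, 2023.

[15] J. Lei and A. Rinaldo. Consistency of spectral clustering in stochastic block models. *Ann. Statist.*, 43, 2015.

[16] J. Lei, A. R. Zhang and Z. Zhu. Computational and statistical thresholds in multi-layer stochastic block models. *Ann. Statist.*, 52, 2024.

[17] Z. Liu, G. Xu and H. Zhang. Unfolding and fusion: debiased inference for generalized multilayer latent space models. arXiv:2602.19129, 2026.

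[18] Y. Luo and C. Gao. Computational lower bounds for graphon estimation via low-degree polynomials. *Ann. Statist.*, 52, 2024.

[19] Z. Ma, Z. Ma and H. Yuan. Universal latent space model fitting for large networks with edge covariates. *J. Mach. Learn. Res.*, 21, 2020.

[20] R. A. Maronna. Robust M-estimators of multivariate location and scatter. *Ann. Statist.*, 4, 1976.

[21] T. Schramm and A. S. Wein. Computational barriers to estimation from low-degree polynomials. *Ann. Statist.*, 50, 2022.

[22] N. Srebro, N. Alon and T. Jaakkola. Generalization error bounds for collaborative prediction with low-rank matrices. *NeurIPS*, 2004.

[23] Y. Tian, J. Sun and Y. He. Bridging theory and practice: statistical inference for latent space models of networks. arXiv:2605.08677, 2026.

[24] J. Xu. Rates of convergence of spectral methods for graphon estimation. *ICML*, 2018.

[25] X. Zhang, S. Xue and J. Zhu. A flexible latent space model for multilayer networks. *ICML*, 2020.

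## Appendix A. Proof of Proposition 1

Put $r=R+1$ and $\kappa=1/(4r)$. Call a random vector $X=(X',1)\in\mathbb R^r$ *regular* if $X'$ has a bounded density with bounded support.

**Lemma 1.** *For regular $X$, there is an invertible matrix $Q$ such that $\tilde X=QX/\sqrt{1+|QX|^2}$ satisfies $\mathbb E\tilde X\tilde X^\top=\kappa I$. Moreover, $\mathbb P(|QX|\ge1)\le1/2$.*

*Proof.* The quantity $\mathbb E\log(e^\top X)^2$ is bounded below over unit vectors $e=(e',e_r)$. Indeed, $|e^\top X|\ge1/2$ if $|e'|$ is small enough, and otherwise $e^\top X$ has a uniformly bounded density.

Consider the function
$$
\mathcal J(Q)=\mathbb E\log(1+|QX|^2)-\kappa\log\det(Q^\top Q).
$$
If $t_1$ is the largest singular value of $Q$, the first term is at least $\max\{0,2\log t_1-C_X\}$ for a finite $C_X$. The second term is at least $-2\kappa r\log t_1=-\frac12\log t_1$. Hence $t_1$ is bounded on each sublevel set of $\mathcal J$. The determinant term then bounds the smallest singular value away from zero, so a minimizer $Q$ exists.

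Differentiating along $(I+\epsilon H)Q$, for symmetric $H$, gives $\mathbb E\tilde X^\top H\tilde X=\kappa\operatorname{tr}H$. This is the first claim. Finally, $\mathbb P(|QX|\ge1)\le2\mathbb E|\tilde X|^2=1/2$. ∎

**Lemma 2.** *Let $X_1,X_2,X_3$ be independent and regular, with $Q_k,\tilde X_k$ as in Lemma 1. Put $a=\prod_k(1+|Q_kX_k|^2)^{-1/2}$. Let $\theta$ be a trilinear form in $(X_1,X_2,X_3)$ and let $p\in\mathbb R$. Then*

$$
\mathbb E\,a|\sigma(\theta)-p|\le5\kappa^{-3}\mu,\qquad
\mu:=\sum_{q\in[r]^3}\Big|\mathbb E\,(\sigma(\theta)-p)\tilde X_{1,q_1}\tilde X_{2,q_2}\tilde X_{3,q_3}\Big| .
$$

*Proof.* If $H$ is $a$ times a trilinear form in $(X_1,X_2,X_3)$, then $H$ is a trilinear form in $(\tilde X_1,\tilde X_2,\tilde X_3)$. Let $b$ be the Euclidean norm of its coefficients in the latter variables. Then $|H|\le b$ and $\mathbb EH^2=\kappa^3b^2$, so $\mathbb E|H|\ge\kappa^3b$. Consequently

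$$
|\mathbb E(\sigma(\theta)-p)H|\le b\mu\le\kappa^{-3}\mu\,\mathbb E|H|.\tag{3}
$$

The constant $1$ is the product of the three last coordinates, so it is a trilinear form. Thus (3) applies to $H=a$, and gives $|\mathbb E\,a(\sigma(\theta)-p)|\le\kappa^{-3}\mu$.

Let $\nu$ be the probability measure with density $a/\mathbb Ea$. Put $t=\mathbb E_\nu\theta$ and $\zeta=\sigma(\theta)-\sigma(t)$. The positive parts $\zeta_+$ and $(\theta-t)_+$ are nondecreasing in $\theta$, and the negative parts are nonincreasing. Also, $\mathbb E_\nu(\theta-t)_\pm=\frac12\mathbb E_\nu|\theta-t|$. Chebyshev's association inequality therefore gives

$$
\mathbb E_\nu\zeta(\theta-t)=\mathbb E_\nu\zeta_+(\theta-t)_++\mathbb E_\nu\zeta_-(\theta-t)_-\ge\tfrac12\,\mathbb E_\nu|\zeta|\;\mathbb E_\nu|\theta-t| .
$$

Take $H=a(\theta-t)$. Since $\mathbb EH=0$ and $\mathbb Ea\le1$, it follows that

$$
\mathbb E(\sigma(\theta)-p)H=\mathbb E\zeta H\ge\tfrac12\,\mathbb E\,a|\zeta|\;\mathbb E|H| .
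$$

Together with (3), this gives $\mathbb E\,a|\zeta|\le2\kappa^{-3}\mu$. (If $H=0$ almost surely, then $\zeta=0$ and the bound is trivial.) Finally,

$$
\mathbb E\,a|\sigma(\theta)-p|\le\mathbb E\,a|\zeta|+|\sigma(t)-p|\,\mathbb Ea\le2\,\mathbb E\,a|\zeta|+|\mathbb E\,a(\sigma(\theta)-p)|\le5\kappa^{-3}\mu.\qquad∎
$$

*Proof of Proposition 1.* The first inequality holds because the entries of $S$ lie in $[0,1]$. Only finitely many values of $\sigma$ matter, so by interpolation we may assume that $\sigma$ is continuous.

Fix $\eta>0$ and a cell of mode 1. Let $X_1=(u_i+\eta\omega,1)$, where $i$ is uniform in the cell and $\omega$ is independent and uniform in the unit ball. This vector is regular, and it remains so after conditioning on an event of positive probability.

Let $\Omega_{1,1}$ be the sure event. Given $\Omega_{1,k}$, apply Lemma 1 to the conditional law of $X_1$ to obtain $Q_{1,k}$, and put

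$$
X_1^{(k)}=\mathbf 1_{\Omega_{1,k}}\frac{Q_{1,k}X_1}{\sqrt{1+|Q_{1,k}X_1|^2}},\qquad
\Omega_{1,k+1}=\Omega_{1,k}\cap\{|Q_{1,k}X_1|\ge1\}.
$$

If $\Omega_{1,k}$ is null, take $Q_{1,k}=I$. Then $\mathbb P(\Omega_{1,\ell+1})\le2^{-\ell}$. Make this construction in every cell of every mode. It depends only on the cell, and not on any block containing that cell.

Fix a block, let $p$ be the mean of $S$ on it, and draw $X_1,X_2,X_3$ independently from its cells. Let $\theta$ be $F$ evaluated at their first $R$ coordinates. For $\mathbf k\in[\ell]^3$, define
$$
\Gamma_{\mathbf k}=\bigcap_{t=1}^3\big(\Omega_{t,k_t}\setminus\Omega_{t,k_t+1}\big).
$$
These events cover probability at least $1-3\cdot2^{-\ell}$.

Conditioning on $\bigcap_t\Omega_{t,k_t}$ preserves independence, and the corresponding weight $a$ is at least $2^{-3/2}$ on $\Gamma_{\mathbf k}$. Apply Lemma 2 conditionally and multiply by the probability of the conditioning event. Since $2^{3/2}\cdot5\cdot4^3<1000$,

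$$
\mathbb E\big[|\sigma(\theta)-p|\mathbf 1_{\Gamma_{\mathbf k}}\big]\le1000r^3\sum_{q\in[r]^3}\Big|\mathbb E\,(\sigma(\theta)-p)X^{(k_1)}_{1,q_1}X^{(k_2)}_{2,q_2}X^{(k_3)}_{3,q_3}\Big|.\tag{4}
$$

For fixed $(\mathbf k,q)$, define $f_i=\mathbb E[X^{(k_1)}_{1,q_1}\mid i]$ using the cell of $i$, and define $g,h$ likewise. These vectors have entries in $[-1,1]$ and are common to all blocks. As $\eta\to0$, we have $\sigma(\theta)=S_{ijm}+o(1)$ uniformly. The expectation on the right of (4) is therefore the block mean of $(S-p)\,f\otimes g\otimes h$, up to $o(1)$.

Average the absolute values of these block means, weighting each block by its size. The result is at most $\Delta(\mathcal P)$, because $w$ can supply the signs. Summing (4) over $\mathbf k$ and averaging over blocks gives

$$
\|S-\Pi_{\mathcal P}S\|_1\le1000r^6\ell^3\Delta(\mathcal P)+3\cdot2^{-\ell}+o(1).
$$

Let $\eta\to0$. ∎

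## Appendix B. Proofs of Theorems 1 and 2

In case (a) we use the direct search. We also use it in case (b) when $M\le\lambda^4$, since $2^M$ is then absorbed by $\exp(\lambda^{CR})$. In the remaining *path case*, we first delete edges independently at random, which lowers $s$, until $n\sqrt Ms=\lambda$. Then $ns\le1/\lambda$. In all cases $nMs\ge\lambda$.

We work on one subarray. Put
$$
\rho=C_1R\lambda^{-1}\log\lambda\ge1/\lambda,
$$
with $C_1$ a large absolute constant. We may assume $\rho\le1$, since the loss never exceeds one.

### B.1 Concentration and covering

Let $\mathcal B$ be the set of grid-valued tensors that are constant on the blocks of some triple with at most $2K$ cells per mode. Let $\mathcal W$ be the corresponding set of $\pm1$ tensors. Since $(2K)^3\le n$, both sets have size at most $\exp(CnR\log\lambda)$.

For $w\in\mathcal W$ and $i,i'\in I_1$, define

$$
G_{ii'}=\frac1{n_2M}\sum_{j,m}(wS)_{ijm}(wS)_{i'jm},\qquad
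\hat G_{ii'}=\frac{\mathbf 1\{i\ne i'\}}{n_2Ms^2}\sum_{j,m}w_{ijm}w_{i'jm}\mathbf 1\{N_{jm}=\{i,i'\}\},
$$

where $N_{jm}$ is the set of neighbors of $j$ in $I_1$ in layer $m$.

**Lemma 3.** *With probability at least $1-e^{-2n}$, the following hold.*

*(i) $|\langle Y-S,X\rangle|\le\sqrt\rho\,\|X\|+\rho$ for all $X\in\mathcal W\cup(\mathcal B-\mathcal B)$.*

*(ii) In the path case, $\|\hat G-G\|_\square\le\rho$ for all $w\in\mathcal W$.*

*Proof.* Take $t=CnR\log\lambda$, with $C$ large enough for the union bounds below.

For (i), put $N_1=n_1n_2Ms\ge n\lambda/9$. The variable $N_1\langle Y-S,X\rangle$ is a sum of independent centered terms bounded by one, with total variance at most $N_1\|X\|^2$. By Bernstein's inequality, its absolute value is at most $\sqrt{2N_1t}\,\|X\|+t$, except with probability $2e^{-t}$. Take a union bound over $X$.

For (ii), each off-diagonal entry of $\mathbb E\hat G$ differs from that of $G$ by at most $ns\le1/\lambda$. The diagonal contributes at most $1/n_1$ to the norm. Put $N_2=n_1^2n_2Ms^2\ge n\lambda^2/27$. For sign vectors $x,y$, the variable $N_2\hat G(x,y)$ is a sum of independent terms indexed by $(j,m)$. Each is bounded by two and is nonzero with probability at most $(n_1s)^2/2$, so the variance is at most $2N_2$. Bernstein's inequality and a union bound over $w,x,y$ give

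$$
\|\hat G-\mathbb E\hat G\|_\square\le C\big(\sqrt{t/N_2}+t/N_2\big)\le CR\lambda^{-1}\log\lambda.\qquad∎
$$

From now on we work on this event. All remaining arguments are deterministic, so they apply to partitions that depend on the data.

Let $\hat B$ minimize $\|Y-B\|$ over a family $\mathcal B'\subseteq\mathcal B$. Let $S'$ be the orthogonal projection of $S$ onto any subspace containing $\mathcal B'$. We claim that

$$
\|S'-\hat B\|\le\min_{B\in\mathcal B'}\|S'-B\|+4\sqrt\rho.\tag{5}
$$

To see this, write $x=\|S'-\hat B\|$ and $y=\|S'-B\|$. Optimality, Pythagoras' theorem and Lemma 3(i) give
$$
x^2\le y^2+2\langle Y-S,\hat B-B\rangle\le y^2+2\sqrt\rho\,(x+y)+2\rho,
$$
which implies (5).

**Lemma 4.** *In each mode, there are at most $K$ slices of $S$ such that every slice is within distance $\lambda^{-1/2}$ of one of them.*

*Proof.* The slices are monotone transforms of elements of a linear space of dimension at most $R$, so they have pseudo-dimension at most $R$. Haussler [11] shows that an $\eta$-separated subset in $L^1$ of such a class of $[0,1]$-valued functions has at most $e(R+1)(2e/\eta)^R$ elements. For $\eta=1/\lambda$ this is at most $K$. Take a maximal separated subset and use $\|X\|^2\le\|X\|_1$ for differences of slices. ∎

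*Proof of Theorem 2.* Partition each mode according to the nearest slice in Lemma 4. Averaging in one mode changes $S$ by at most $\lambda^{-1/2}$. Averaging in all three modes and rounding to the grid therefore gives $B\in\mathcal B$ with $\|S-B\|\le4\lambda^{-1/2}$. By (5), least squares over $\mathcal B$ has loss at most $64\rho$. Apply (2) and a union bound over the $\ell$ subarrays. ∎

### B.2 The two steps of a round

**Lemma 5 (merge).** *If a triple has at most $2K$ cells per mode, then some choice of centers in Step 2 increases $\mathcal E$ by at most $108\rho$ in total.*

*Proof.* Consider mode 1, and let $S'$ be $S$ averaged over the cells of modes 2 and 3 only. Then $\|S-S'\|^2\le\mathcal E(\mathcal P)$. Average the slices from Lemma 4 in the same way, round them to the grid, and use them as centers. Every slice of $S'$ is within $2\sqrt\rho$ of a center.

Assigning the slices of $Y$ to their nearest centers is least squares over a subfamily of $\mathcal B$. By (5), the fitted tensor satisfies $\|S'-\hat B\|\le6\sqrt\rho$. It is constant on the new blocks, so the new value of $\mathcal E$ is at most
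$$
\|S-\hat B\|^2=\|S-S'\|^2+\|S'-\hat B\|^2\le\mathcal E(\mathcal P)+36\rho .
$$
Repeat this for modes 2 and 3. ∎

We now define the *path search* for given $B$ and $w$.

1. Start from $G^\circ=0$. While the Alon–Naor algorithm returns $x,y$ with $(\hat G-G^\circ)(x,y)\ge2\rho$, add $\rho\,x\otimes y$ to $G^\circ$ and record $x$. Allow at most $\rho^{-2}$ additions.
2. Consider the linear functionals $f\mapsto\langle f,x\rangle$ for the recorded $x$, together with the means of $f$ over the cells of mode 1. Enumerate target values for them from a $\rho^2/2$-net of $[-1,1]$. For each choice, use linear programming to find $f'\in[-1,1]^{I_1}$ meeting all targets within $\rho^2/2$, if one exists.
3. For each such $f'$, apply the Alon–Naor algorithm to $\hat\Phi(f',\cdot,\cdot)$ to obtain $g,h$. Let $f$ be the sign vector that maximizes $\hat\Phi(\cdot,g,h)$. Return the best $(f,g,h)$ found.

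There are at most $\lambda^2+K$ functionals, so this takes time $\exp(\lambda^{CR})n^C$.

**Lemma 6 (search).** *Let $\Phi(f,g,h)=\langle w(S-B),f\otimes g\otimes h\rangle$, and let $\Phi^*$ be its maximum over vectors with entries in $[-1,1]$. The search in Step 1 returns sign vectors with $\Phi(f,g,h)\ge c_0\Phi^*-C\sqrt\rho$.*

*Proof.* For sign vectors, $w\,(f\otimes g\otimes h)$ belongs to $\mathcal W$. By Lemma 3(i) and multilinearity, $|\hat\Phi-\Phi|\le2\sqrt\rho$ for all vectors with entries in $[-1,1]$. The maximum $\Phi^*$ is attained at sign vectors $(f^*,g^*,h^*)$. The direct search tries $h^*$, which proves the claim for that search.

In the path search, Lemma 3(ii) shows that $(G-G^\circ)(x,y)\ge\rho$ at each addition. Each addition therefore lowers $\|G-G^\circ\|^2$ by at least $\rho^2$. Since $\|G\|\le1$, the loop ends by failure of its test. At that point $\|G-G^\circ\|_\square\le(1+2/c_0)\rho$.

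The targets nearest to the values at $f^*$ are feasible. For the resulting $f'$, the vector $e=f^*-f'$ has entries in $[-2,2]$, and all the functionals are at most $\rho^2$ in absolute value at $e$. Hence
$$
|G^\circ(e,e)|\le\rho^{-2}\cdot\rho\cdot2\rho^2=2\rho,
$$
and so $G(e,e)\le C\rho$. The Cauchy–Schwarz inequality and the bound on the cell means give, respectively,

$$
|\langle wS,e\otimes g^*\otimes h^*\rangle|\le G(e,e)^{1/2}\le C\sqrt\rho,\qquad
|\langle wB,e\otimes g^*\otimes h^*\rangle|\le\rho^2 .
$$

Thus $\hat\Phi(f',g^*,h^*)\ge\Phi^*-C\sqrt\rho$. The Alon–Naor algorithm loses at most the factor $c_0$, and replacing $f'$ by $f$ cannot decrease $\hat\Phi$. ∎

*Proof of Theorem 1.* Let $\mathcal P$ be the triple at the start of a round. Choose $w$ attaining $\Delta(\mathcal P)$, and let $B$ be $\Pi_{\mathcal P}S$ rounded to the grid. Rounding changes each entry by at most $1/\lambda\le\sqrt\rho$. By Lemma 6, the search gives a tensor $X=w\,(f\otimes g\otimes h)$ with

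$$
\langle S-\Pi_{\mathcal P}S,X\rangle\ge c_0\Delta(\mathcal P)-C\sqrt\rho .
$$

This tensor has norm one and is constant on the blocks of the split triple $\mathcal P'$. Therefore

$$
\mathcal E(\mathcal P)-\mathcal E(\mathcal P')=\|\Pi_{\mathcal P'}S-\Pi_{\mathcal P}S\|^2\ge\big(c_0\Delta(\mathcal P)-C\sqrt\rho\big)_+^2 .
$$

If $\Delta(\mathcal P)>C_2\sqrt\rho$ for a large absolute constant $C_2$, this gain is at least $109\rho$. With the centers of Lemma 5, the whole round then lowers $\mathcal E$ by at least $\rho\ge1/\lambda$. Initially $\mathcal E\le1/4$, so this cannot happen in $\lambda$ consecutive rounds.

The algorithm follows every choice, so it collects a triple with $\Delta(\mathcal P)\le C_2\sqrt\rho$. Proposition 1 gives $\mathcal E(\mathcal P)\le CR^6\ell^3\sqrt\rho$. The rounding of $\Pi_{\mathcal P}S$ is among the final candidates, so by (5) the output obeys the same bound with a larger constant. By (2), the total loss is at most
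$$
CR^6\ell^4\sqrt\rho\le CR^7\lambda^{-1/2}\log^5\lambda .
$$
The failure probability is at most $\ell e^{-2n}\le e^{-n}$. The running times follow from the number of choices and the cost of each search. ∎

## Appendix C. Proof of Corollary 1

We follow the standard argument of [15]. Let $S^\circ$ have slices $C_{\psi^*_i}$, and let $\bar S$ have the fitted cluster centers as slices. The approximation guarantee gives $\|\bar S-\hat S\|\le C\|S^\circ-\hat S\|$, so $\|\bar S-S^\circ\|^2\le C(\tau^2+\varepsilon_\lambda)$.

Call vertex $i$ bad if its fitted center is at distance at least $\gamma/2$ from $C_{\psi_i^*}$. By Markov's inequality, the fraction of bad vertices is at most $C(\tau^2+\varepsilon_\lambda)/\gamma^2$. Each community therefore contains a good vertex. Good vertices from different communities have different centers, and there are only $J$ centers. Hence all good vertices are classified correctly after relabeling. ∎

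## Appendix D. Proof of Theorem 3

**The prior.** Put $q=\lceil6\sqrt d\rceil$, so that $6\le q\le7\sqrt d$. Draw $c_i$ independently and uniformly from $\mathbb Z_q$, and set

$$
\alpha_i=q\sqrt{\log q}\,\big(1,\cos(2\pi c_i/q),\sin(2\pi c_i/q)\big),\qquad\beta_m=(1,-1,-1).
$$

The logits are $q^2\log q\,\{1-\cos(2\pi(c_i-c_j)/q)\}$. They vanish when $c_i=c_j$, and otherwise lie in $[8\log q,\,2q^2\log q]$. Thus $S_{ijm}=W(c_i-c_j)$, where $W(0)=1/2$ and $W\ge1-q^{-8}$ elsewhere. Since $\sum_x(1-W(x))\le1$, the normalized Fourier coefficients and the variance of $W$ satisfy

$$
|\hat W(k)|\le\frac1q\quad(k\ne0),\qquad
\operatorname{Var}W\ge\frac1q\Big(1-\frac1q\Big)\Big(\frac12-q^{-8}\Big)^2\ge\frac1{5q}.\tag{6}
$$

**The cumulant bound.** We use the following result of [21, Sections 2.3 and 2.5]. Suppose the observations are conditionally independent $\mathrm{Bernoulli}(X_e)$, where $0<\tau_0\le X_e\le\tau_1<1$, and let $x$ be a function of $X$. Then every polynomial $P$ of degree at most $D$ satisfies

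$$
\mathbb E(P-x)^2\ge\operatorname{Var}x-\sum_{1\le|H|\le D}\frac{\operatorname{cum}\big(x,(X_e)_{e\in H}\big)^2}{\{\tau_0(1-\tau_1)\}^{|H|}},
$$

where $H$ ranges over sets of observation indices and $\operatorname{cum}$ is the joint cumulant.

By symmetry it suffices to treat $x=S_{121}$. Take $\tau_0=s/2$ and $\tau_1=s$, and write $k_H=\operatorname{cum}(x,(S_e)_{e\in H})$. Then

$$
\mathbb E(P-x)^2\ge\frac1{5q}-\sum_{t=1}^D(4s)^t\sum_{|H|=t}k_H^2 .\tag{7}
$$

**One cumulant.** Form a multigraph from the $t$ edges of $H$ and an extra edge $\{1,2\}$ representing $x$. If it is disconnected, then $k_H=0$ by independence. Otherwise, let it have $v$ vertices. Fix a spanning tree containing the extra edge, and let $b=t+2-v$ be the number of edges outside the tree.

Orient the edges and expand each of the $t+1$ variables in characters. Constants do not contribute to the cumulant, so every edge carries a nonzero frequency. The product of the characters over a set of edges has expectation one if their frequencies form a $\mathbb Z_q$-flow, and zero otherwise.

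In the partition formula for cumulants, a partition $\pi$ of the edges therefore contributes only if each part carries a flow. Its contribution then has absolute value $(|\pi|-1)!$. In that case the whole assignment of frequencies is a flow, and there are $q^b$ flows.

A flow is determined by its values outside the tree. Hence every part contains an edge outside the tree, and for a given flow, $\pi$ is determined by its restriction to those $b$ edges. A set of size $b$ has at most $b^b$ ordered partitions. By (6), $k_H=0$ if $b=0$, and otherwise

$$
|k_H|\le q^{-(t+1)}q^b\,b^b .
$$

**Counting.** For $1\le b\le t$, the set $H$ can be specified by the following data:

- a plane tree rooted at vertex 1 with first child 2, in at most $4^t$ ways;
- the labels of the other $v-2=t-b$ vertices, in at most $n^{t-b}$ ways;
- the $b$ remaining edges, in at most $(t+1)^{2b}$ ways;
- the layers of the edges, in at most $M^t$ ways.

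The sum in (7) is therefore at most

$$
\frac1{q^2}\sum_{t\ge1}\Big(\frac{16d}{q^2}\Big)^t\sum_{b\ge1}\Big(\frac{(D+1)^4q^2}{n}\Big)^b\le\frac4{5q^2}\le\frac2{15q},
$$

because $16d/q^2\le4/9$ and $(D+1)^4q^2/n\le1/2$. Every entry with $i\neq j$ thus has mean squared error at least $1/(15q)\ge1/(105\sqrt d)$. Averaging over the entries proves the theorem. ∎
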